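# Backdoors by Unanimous Vote: The Protection Radius of Sign Agreement in Overparameterized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust learning rate (RLR) defends federated learning by reversing the server's step in coordinates where too few agents agree in sign. It rests on the conjecture that an adversary who wants a different model has to disagree with the honest agents somewhere. We determine how much protection sign agreement gives in logistic regression with $m$ samples and $d$ features, where $Cm\le d\le \mathrm{poly}(m)$. We assume that at least half of the features are Gaussian noise, that the others are bounded and sign-balanced, and that the honest agents report the same exact gradient.

With high probability, one adversary whose update has the honest sign *in every coordinate of every round* can make training converge in direction to within $\tilde O(m^{-1/2})$ of *any* classifier that fits the honest data. The attack works against every RLR threshold and every fixed clipping bound, provided the server adds no noise. It also decreases the honest loss in every round. For $d\ge m\log^{13}m$ we prove matching bounds: the worst-case distance that sign agreement keeps between the adversary and its target is $\Theta(\sqrt{\log m/m})$.

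## 1 Introduction

In *federated learning* (FL), agents train a common model by sending updates to a server (McMahan et al. 2017). A corrupt agent can use its updates to plant a *backdoor*, so that the model behaves normally on ordinary inputs and misclassifies those that carry a trigger (Bagdasaryan et al. 2020).

Ozdayi, Kantarcioglu, and Gel (2021) proposed to stop such attacks by a vote on the sign of each coordinate. Their main conjecture is that adversarial and honest updates aimed at different models will most likely differ in sign in some coordinates. They also expect that an adversary who aligns itself with the honest agents will lose its effect. Their experiments support the defense against several trojan attacks, and their theorem concerns convergence. This leaves open whether sign agreement can give a guarantee against an adaptive adversary.

We answer this question for overparameterized logistic regression, on data with many Gaussian noise features and no feature of nearly constant sign. We let the honest agents always agree, so that the server can demand unanimity, and we require the adversary never to dissent. Even so, the adversary can approach every classifier that fits the honest data, including every backdoored one. The error is $O(\sqrt{\log m/m})$ when $m\log^{13}m\le d\le\mathrm{poly}(m)$, and we show that this order cannot be improved. Thus the conjecture holds here only at a scale that vanishes as the dataset grows.

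Section 2 reviews the defense and earlier work. Section 3 gives the model and the attack, and Section 4 gives the matching bound. Section 5 discusses the scope of the results and Section 6 concludes. The proofs are in the appendices.

## 2 Background

**Robust Learning Rate.** In round $t$, each of $n$ agents sends an update $\Delta^k_t\in\mathbb R^d$. The server may first scale each update down to Euclidean norm at most $M$ (Sun et al. 2019). With a threshold $\theta\le n$, it then sets

$$
w_{t+1,i}=w_{t,i}+\frac{\eta_{t,i}}n\sum_{k=1}^n\Delta^k_{t,i},\qquad 
\eta_{t,i}=\begin{cases}\eta&\text{if }\big|\sum_k\operatorname{sgn}\Delta^k_{t,i}\big|\ge\theta,\\-\eta&\text{otherwise.}\end{cases}\tag{1}
$$

The AND-mask of Parascandolo et al. (2021) has $0$ in place of $-\eta$. The second case of (1) will never affect our trajectories, so our results apply to both rules.

**Attacks on Sign-Based Defenses.** Fang and Chen (2023) and Zhuang et al. (2024) attack RLR experimentally, the latter by exploiting the reversal. Wang et al. (2024) note that an outlier can pull the average against the majority sign, and they add a trimmed mean to prevent this. Model replacement (Bagdasaryan et al. 2020) reaches any target by using unrestricted updates. All of these attacks allow the adversary to dissent.

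**Implicit Bias.** An adversary who keeps the honest signs acts as a positive diagonal preconditioner, so the closest theory concerns implicit bias. On separable data, gradient descent converges in direction to the maximum-margin classifier (Soudry et al. 2018). Other methods have other limits (Rudin, Daubechies, and Schapire 2004; Gunasekar et al. 2018). In particular, AdaGrad maximizes the margin in a diagonally weighted norm (Qian and Qian 2019). Gronich and Vardi (2026) show on specific networks that Adam, under some learning rate schedules, has no universal implicit regularizer.

The nearest result to ours is that of Vaswani et al. (2020): every strictly separating classifier maximizes the margin in some quadratic norm. Their preconditioner is a full matrix and does not preserve signs. Proposition 3 below shows that fixed diagonal preconditioners miss some separators by a constant distance, so our result needs a different mechanism.

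## 3 Conforming Adversaries

**Setting.** The honest data are $(x_j,y_j)\in\mathbb R^d\times\{\pm1\}$ for $j\in[m]$. Let $X$ be the $m\times d$ matrix with rows $y_jx_j^\top$. We call the entries of $Xw$ the *margins* of $w$. The honest loss is

$$
f(w)=\frac1m\sum_{j=1}^m\log\big(1+e^{-(Xw)_j}\big).
$$

There are $n\ge2$ agents. Each of the $n-1$ honest agents reports $\Delta_t=-\nabla f(w_t)$. The remaining agent is an adversary who knows the data. The server runs (1) with any threshold $\theta\le n$, any clipping bound $M\in(0,\infty]$ and any initial model $w_0$. The learning rate satisfies $0<\eta\le4m/\|X\|^2$, which is the usual smoothness condition. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

The adversary is *conforming* if $\operatorname{sgn}\Delta^{adv}_{t,i}=\operatorname{sgn}\Delta_{t,i}$ for all $t$ and $i$. In each coordinate, the vote is then unanimous or all updates are zero.

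**Protection Radius.** The classifiers that fit the honest data form the set

$$
\mathcal W=\{w:\|w\|=1,\ Xw\ge0\}.
$$

A unit vector $u$ is *attainable* if some conforming adversary achieves $f(w_t)\to0$ and $w_t/\|w_t\|\to u$. We define the *protection radius* as

$$
\rho=\sup_{w_{adv}\in\mathcal W}\ \inf_{u\text{ attainable}}\|u-w_{adv}\|.
$$

If reaching an undesirable model required dissent, then $\rho$ would be large.

**Data.** Fix a constant $\alpha\ge2$, and let $C$ be a sufficiently large constant that depends only on $\alpha$.

**Assumption 1.** $X=[\,Y\ \ Z\,]$, where $Z$ has at least $d/2$ columns and independent $N(0,1)$ entries. The block $Y$ is deterministic and may be empty.

**Assumption 2.** $\|Y\|\le\alpha\sqrt d$, the entries of $Y$ are at most $\alpha\log m$ in absolute value, and each column of $Y$ has at least $m/\alpha$ positive and at least $m/\alpha$ negative entries.

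**Assumption 3.** $Cm\le d\le m^\alpha$.

The block $Y$ carries the signal. For example, take a mixture $x=y\bar x+N(0,I)$, where $\bar x$ is supported on at most half of the coordinates, $\|\bar x\|_\infty\le1$ and $\|\bar x\|^2\le d/m$. Conditional on these coordinates, Assumptions 1 and 2 hold with high probability for $\alpha=10$. Some sign condition is necessary, because the weight of a feature whose column is positive can only increase.

**Theorem 1** (Unanimous Attack). *Under Assumptions 1–3, the following holds with probability $1-o(1)$ as $m\to\infty$. For all $n,\theta,M,\eta,w_0$ as above and every $w_{adv}\in\mathcal W$, there is an attainable $u$ with*

$$
\|u-w_{adv}\|\le C\left(\sqrt{\frac{\log m}m}+\frac{\sqrt m\,\log^{13}m}{d}\right).
$$

*The adversary reports $D_t\Delta_t$, where $D_t$ ranges over a finite set of positive diagonal matrices. Its updates tend to zero, and $f(w_t)$ decreases in every round.*

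The proof is in Appendix B.

The target may be any classifier that fits the honest data together with trojaned samples of the adversary's choice. To compare predictions, let $x$ be a fresh input, clean or triggered, with $\|\mathbb E\,xx^\top\|\le\sigma^2$. By Markov's inequality, for every $s>0$ the two classifiers disagree on $x$ with probability at most

$$
\Pr\big(|\langle w_{adv},x\rangle|\le s\big)+\sigma^2\|u-w_{adv}\|^2/s^2.
$$

**How the Attack Works.** The honest update is proportional to $X^\top p$, where the probability vector $p$ concentrates on the samples of smallest margin. Bounded changes of the margins can change $p$ completely, whereas the model grows without bound. The adversary can therefore move $p$, and with it the honest signs, at negligible cost.

It first raises the margins of all but $O(\log m)$ samples, so that only those few influence the vote. It then holds $p$ at a chosen value and pushes the coordinates in which $X^\top p$ is close to zero. These coordinates can travel far while the remaining margins barely grow. Cycling through many values of $p$ produces any convex combination of such moves. The main step of the proof shows that, among the vectors that keep the remaining margins tied, these combinations fill a large $\ell_1$ ball.

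## 4 Limits of the Attack

**A Matching Bound.** If few samples have the minimum margin in the limit, then many features have a constant sign on them, and the signs of the corresponding weights are forced. If many samples have the minimum margin, then the adversary must have moved many margins away from their target values. The two costs balance at about $\log m$ samples.

**Theorem 2** (Protection Radius). *Under Assumptions 1–3, with probability $1-o(1)$, we have $\rho\ge C^{-1}\sqrt{\log m/m}$ for all $n,\theta,M,\eta,w_0$ as above. If also $d\ge m\log^{13}m$, then*

$$
\rho=\Theta\left(\sqrt{\frac{\log m}{m}}\right).
$$

**Fixed Rescalings.** A classifier that maximizes the margin in a diagonally weighted Euclidean norm has the form $DX^\top p$, by the optimality conditions. Such classifiers are far from covering $\mathcal W$.

**Proposition 3.** *Under Assumptions 1 and 3, almost surely some $w\in\mathcal W$ has distance at least $1/4$ from every vector $DX^\top p$ with $D\ge0$ diagonal and $p\in\mathbb R^m$.*

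Both results are proved in Appendix C.

## 5 Discussion

The convergence theorem of Ozdayi et al. assumes that the learning rate is reversed with probability below $1/4$. Along our attack no step is ever reversed, and the honest loss decreases to zero. Tightening that assumption, even to probability zero, therefore cannot exclude backdoors. This is consistent with their experiments, whose adversaries do not try to conform.

Our result concerns what signs and a fixed norm bound can certify. A server that compares magnitudes across agents has more information, and in our setting the median would discard the adversary. This supports combining a sign vote with trimming, as Wang et al. (2024) do.

The theorems describe limits of training. We give no bound on the number of rounds or on the entries of $D_t$, and we have not optimized the exponent 13. We do not treat neural networks, server noise, or honest agents who disagree with one another.

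## 6 Conclusion

In the overparameterized logistic model studied here, an adversary who never dissents can still choose the final classifier almost freely among those that fit the honest data. For $m\log^{13}m\le d\le\mathrm{poly}(m)$, unanimity keeps it at a worst-case distance of exactly order $\sqrt{\log m/m}$ from its target. A natural next question is how this radius changes when the number of rounds is bounded.

## Appendix A: Preliminaries

We take $m$ sufficiently large throughout. We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $X_K$ for the rows of $X$ indexed by $K$.

We use standard Chernoff, Bernstein and Gaussian matrix bounds (Vershynin 2018). In particular, the singular values of an $m\times d'$ standard Gaussian matrix with $d'\ge m$ lie within $\sqrt m+t$ of $\sqrt{d'}$, except with probability $2e^{-\Omega(t^2)}$. So with probability $1-o(1)$,

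$$
\|X\|\le(\alpha+2)\sqrt d,\qquad \sigma_{\min}(Z)\ge\sqrt d/2.\tag{2}
$$

On this event $X$ has full row rank.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\tau\le1/2$ and $N\tau\ge C_0k\log(1/\tau)$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^k$. With probability at least $1-2e^{-N\tau/C_0}$, for every orthonormal pair $q,r$ there is an $h$ with*

$$
0<\langle g_h,q\rangle\le\tau\quad\text{and}\quad\langle g_h,r\rangle\ge2.
$$

**Proof.** We use the $\varepsilon$-net theorem (Blumer et al. 1989). For a class of VC dimension $v$, a sample of size at least $\max\{\frac4\varepsilon\log_2\frac2\delta,\frac{8v}\varepsilon\log_2\frac{13}\varepsilon\}$ meets every set of the class of measure greater than $\varepsilon$, with probability at least $1-\delta$. Our sets are intersections of three halfspaces, so $v=O(k)$, and each has measure $\Omega(\tau)$. ∎

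**Modes.** A *mode* consists of nonempty sets $J\subseteq J'\subseteq[m]$, a positive diagonal matrix $D$, and a probability vector $p\in\mathbb R^m$ with support $J$. We require that its *velocity* $u=DX^\top p$ satisfy

$$
(Xu)_j=1\ \ (j\in J),\qquad (Xu)_j\ge1\ \ (j\in J').
$$

Let $E_K$ be the set of velocities of modes with $J=J'=K$.

**Lemma 2.** *With probability $1-o(1)$, the following modes all exist: one with $J=J'=[m]$, and, for every nonempty $J$ and every $j\notin J$, one with $J'=J\cup\{j\}$ and $(Xu)_j\ge2$.*

**Proof.** Assume (2), and apply Lemma 1 to the columns of $Z$ with $\tau=1/2$. Let $q=\mathbf 1_J/\sqrt{|J|}$. Let $y=e_j$, or $y=0$ if $J=[m]$.

Consider the columns of $Z$ whose inner product with $q$ lies in $(0,1/2]$. By Lemma 1, the convex hull of their orthogonal projections onto $q^\perp$ contains the ball of radius 2 in $q^\perp$. Hence, for small $t>0$, there is $x\ge0$ supported on these columns, with $\|x\|_1\le1/2+O(t)$, such that $v=tX^\top q+x$ satisfies $Xv=y+\lambda q$ for some $\lambda$.

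Here $\lambda=\langle v,X^\top q\rangle$, so $0<\lambda\le1/4+O(t)\le1/2$. Moreover, $v$ is a positive diagonal matrix times $X^\top q$. Take $p$ uniform on $J$ and $u=\sqrt{|J|}\,v/\lambda$. ∎

## Appendix B: Proof of Theorem 1

### B.1 The Convex Hull of the Velocities

Let $k=\lceil C_1\log m\rceil$, where $C_1$ is sufficiently large in terms of $\alpha$, and let $R=d/k^{13}$. Implied constants in this subsection are absolute.

**Lemma 3.** *Fix a set $K$ of $k$ samples on which every column of $Y$ takes both signs. With probability at least $1-m^{-2}$, every $u$ with $X_Ku=\mathbf 1$ and $\|u\|_1<R$ lies in $\operatorname{conv}E_K$.*

The proof is a local-to-global argument in the spirit of linearity testing (Blum, Luby, and Rubinfeld 1993). A functional that is bounded on $E_K$ must be nearly linear on the columns close to certain hyperplanes. We deduce that it is nearly linear on all columns.

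**Proof.** Write $A=X_K$, with columns $a_i\in\mathbb R^k$. Each event assumed in Steps 1 and 2 fails with probability $O(m^{-3})$. Steps 3 and 4 are deterministic.

*Step 1: helper columns.* We may assume that every $a_i$ has entries of both signs and that $\|a_i\|\le k^{3/2}$. Put

$$
\xi=\mathbf 1/\sqrt k,\qquad Q=I+(k^2-1)\xi\xi^\top,\qquad G=QA,\qquad g_i=Qa_i.
$$

Then $\|g_i\|\le k^{7/2}$ for all $i$.

Mark each Gaussian column independently with probability $\exp(-(k^4-1)\langle a_i,\xi\rangle^2/2)$. A column is marked with overall probability $k^{-2}$. Given that it is marked, $\langle a_i,\xi\rangle$ has law $N(0,k^{-4})$ and $g_i$ is standard Gaussian.

We may assume that at least $N=\lfloor d/(4k^2)\rfloor$ columns are marked. Let $\mathcal H$ index the first $N$ of them, which we call *helpers*. The vectors $g_h$, $h\in\mathcal H$, are independent standard Gaussians. So we may assume that

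$$
k/2\le\|g_h\|^2\le2k,\qquad\langle g_h,\xi\rangle^2\le k/4\qquad(h\in\mathcal H),\tag{3}
$$

and that they satisfy the conclusion of Lemma 1 with $\tau=k^8/d$.

Call a unit vector $q$ *admissible* if all entries of $Qq$ are positive. Each entry is at least $k^{3/2}\langle q,\xi\rangle-1$, so $q$ is admissible whenever $\langle q,\xi\rangle>k^{-3/2}$. For admissible $q$ we have $\langle Q\mathbf 1,q\rangle=\|Qq\|_1\ge1$. Define

$$
b_q=\frac{Q\mathbf 1}{\|Qq\|_1},\qquad P_qy=y-\langle y,q\rangle b_q.
$$

Then $\|b_q\|\le k^{5/2}$, and $P_q$ is the projection onto $q^\perp$ along $Q\mathbf 1$.

For each unit $r\perp q$, the helper given by Lemma 1 has $\langle P_qg_h,r\rangle\ge2-\tau k^{5/2}\ge1$. Therefore

$$
\operatorname{conv}\{P_qg_h: h\in\mathcal H,\ 0<\langle g_h,q\rangle\le\tau\}\ \text{ contains the unit ball of }q^\perp.\tag{4}
$$

*Step 2: moves attached to one helper.* Fix $i\in\mathcal H$ and $s\in\{\pm1\}$. Let $q'$ be the normalized projection of $\xi$ onto $g_i^\perp$. Let $q''$ be a unit vector orthogonal to $\xi$ and $g_i$, chosen as a function of $g_i$. Put

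$$
q(\phi)=q'\cos\phi+q''\sin\phi .
$$

Then $q(\phi)\perp g_i$. By (3), $\langle q(\phi),\xi\rangle\ge\frac12\cos\phi$ for $|\phi|\le\pi/2$.

Let $L=\lfloor(N-1)/k^5\rfloor$ and $\nu=(N-1)/L\in[k^5,2k^5]$. For $r=0,\dots,L$, let $\phi_r=-\pi/2+r\pi/L$ and $q_r=q(\phi_r)$. Call $r$ *good* if $\cos\phi_r>2k^{-3/2}$. For good $r$ the vector $q_r$ is admissible, and only $O(Lk^{-3/2})$ indices are not good.

For each helper $h\ne i$, put $\omega_h=-s\langle g_h,g_i\rangle$. Almost surely, the function $\phi\mapsto\omega_h\langle g_h,q(\phi)\rangle$ changes sign exactly once in $(-\pi/2,\pi/2)$, strictly between two consecutive grid points. Assign $h$ to the one of these two points at which the function is positive. This partitions $\mathcal H\setminus\{i\}$ into sets $H_0,\dots,H_L$. For $h\in H_r$,

$$
\omega_h\langle g_h,q_r\rangle>0,\qquad|\langle g_h,q_r\rangle|\le\pi\sqrt{2k}/L\le\tau,\qquad|\omega_h|\le2k.\tag{5}
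$$

Define

$$
v^r=se_i+\frac1\nu\sum_{h\in H_r}\omega_he_h.
$$

We claim that, with the required probability, $|H_r|\le2\nu$ for all $i,s,r$, and that for all $i,s$ and all good $r$,

$$
0\le\langle Gv^r,q_r\rangle\le4k\tau,\qquad\|P_{q_r}Gv^r\|=O(k^{-1/2}).\tag{6}
$$

For the probability estimates we condition only on $g_i$, subject to (3) for that index. Write

$$
g_h=\zeta_h\,g_i/\|g_i\|+y_h+y_h',
$$

where $y_h$ lies in the plane spanned by $q',q''$ and $y_h'$ is orthogonal to this plane and to $g_i$. The vector $\tilde y_h=\operatorname{sgn}(\omega_h)y_h$ is standard Gaussian in the plane and is independent of $(\zeta_h,y_h')$.

For $0<r<L$, we have $h\in H_r$ exactly when the angle between $\tilde y_h$ and $q_r$ lies in $(\pi/2-\pi/L,\pi/2)$. This event has probability $1/L$ and is invariant under reflection of the plane in the line through $q_r$. For $r\in\{0,L\}$ the probability is $1/(2L)$. Chernoff's bound gives $|H_r|\le2\nu$, and also $\big||H_r|-\nu\big|\le k\sqrt\nu$ when $0<r<L$, except with probability $e^{-\Omega(k^2)}$.

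Now fix $0<r<L$ and condition on the set $H_r$. For $h\in H_r$, the vectors

$$
\omega_hg_h=-s\zeta_h^2g_i+|\omega_h|\tilde y_h+\omega_hy_h'
$$

are independent. By the reflection symmetry, their mean is $-sg_i$ plus a multiple of $q_r$. The conditioning affects only the direction of $\tilde y_h$, so their one-dimensional marginals have subexponential norm $O(\sqrt k)$.

By Bernstein's inequality, each coordinate of their sum is within $k^{3/2}\sqrt\nu$ of its mean, except with probability $e^{-\Omega(k^2)}$. The orthogonal projection of $Gv^r$ onto $q_r^\perp$ then has norm at most

$$
\frac{k\sqrt\nu\,\|g_i\|+k^2\sqrt\nu}{\nu}=O(k^{-1/2}).
$$

A union bound over the $O(d^2k)$ events makes these estimates simultaneous.

The first part of (6) follows from (5) and $|H_r|\le2\nu$. The second part follows because $P_{q_r}Gv^r$ differs from the orthogonal projection by at most $4k\tau(1+k^{5/2})=O(k^{-1/2})$.

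*Step 3: a dual inequality.* Let $q$ be admissible and let $v=DG^\top q$ with $D$ positive diagonal. By (4), there is $x\ge0$, supported on helpers with $0<\langle g_h,q\rangle\le\tau$, such that

$$
P_qG(v+x)=0,\qquad\|x\|_1=\|P_qGv\|.
$$

Thus $A(v+x)=\lambda\mathbf 1$, where

$$
0<\lambda=\frac{\langle G(v+x),q\rangle}{\|Qq\|_1}\le\langle Gv,q\rangle+\tau\|x\|_1.
$$

The vector $v+x$ is a positive diagonal matrix times $A^\top Qq$, and $Qq$ has positive entries. Hence $(v+x)/\lambda\in E_K$. In particular, $E_K$ is nonempty.

Suppose now that $Au^\circ=\mathbf 1$ and $\|u^\circ\|_1\le R$, but that $u^\circ$ is outside the closure of $\operatorname{conv}E_K$. Then some $\ell\in\mathbb R^d$ satisfies

$$
\sup_{u\in E_K}\langle\ell,u\rangle<\langle\ell,u^\circ\rangle.\tag{7}
$$

Adding a vector from the row space of $A$ to $\ell$ changes both sides equally. By subtracting the least-squares fit on the helpers, we may assume that

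$$
\sum_{h\in\mathcal H}\ell_hg_h=0.\tag{8}
$$

Let $\mu=\max\{0,\sup_{u\in E_K}\langle\ell,u\rangle\}$ and $\Lambda=\max_{h\in\mathcal H}|\ell_h|$. From $\langle\ell,v+x\rangle\le\mu\lambda$ we obtain

$$
\langle\ell,v\rangle\le\mu\langle Gv,q\rangle+(\Lambda+\mu\tau)\|P_qGv\|.\tag{9}
$$

By continuity, (9) also holds for $D\ge0$. That is, it holds whenever $v_j\langle g_j,q\rangle>0$ on the support of $v$. We may further allow one index $i$ in the support with $\langle g_i,q\rangle=0$. To see this, replace $q$ by the normalization of $q+t\operatorname{sgn}(v_i)g_i$ and let $t\downarrow0$.

*Step 4: bounding $\ell$.* Choose $i\in\mathcal H$ and $s$ with $s\ell_i=\Lambda$. By (5), inequality (9) applies to $(v^r,q_r)$ for every good $r$. Sum these inequalities, divide by $L$, and use (6):

$$
\big(1-O(k^{-3/2})\big)\Lambda+\frac1{L\nu}\sum_{r\text{ good}}\ \sum_{h\in H_r}\omega_h\ell_h\le4k\tau\mu+O(k^{-1/2})(\Lambda+\mu\tau).
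$$

By (8), the sum of $\omega_h\ell_h$ over all helpers $h\ne i$ equals $s\ell_i\|g_i\|^2\ge0$. The double sum omits $O(L\nu k^{-3/2})$ of these terms, each at most $2k\Lambda$ in absolute value. So the second term on the left is at least $-O(k^{-1/2})\Lambda$. It follows that

$$
\Lambda\le5k\tau\mu.
$$

Now let $i$ be any column. Since $a_i$ has entries of both signs, some vector with positive entries is orthogonal to it. Hence some admissible $q$ is orthogonal to $g_i$. Applying (9) to $v=\pm e_i$ gives

$$
|\ell_i|\le(\Lambda+\mu\tau)\|g_i\|\le6k^{9/2}\tau\mu\le\mu/R.
$$

If $\mu=0$, then $\ell=0$, which contradicts (7). If $\mu>0$, then $\langle\ell,u^\circ\rangle\le\mu$, which again contradicts (7).

So the closure of $\operatorname{conv}E_K$ contains $\{u:Au=\mathbf 1,\ \|u\|_1\le R\}$. Both sets lie in the affine space $\{Au=\mathbf 1\}$. A convex set and its closure have the same relative interior, and the lemma follows. ∎

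### B.2 Following a Convex Combination of Velocities

Fix data satisfying (2) and Lemma 2. In this subsection, implied constants may depend on the data, the protocol parameters and the finitely many modes in use. They do not depend on the quantities $\delta,B,S,T$ introduced below.

**Honest rounds.** While the adversary reports $\Delta_t$, the protocol is gradient descent. Its step sizes lie between $\eta\min\{1,M/\|X\|\}$ and $\eta$. The loss is $\|X\|^2/(4m)$-smooth, so it decreases and $\Delta_t\to0$. Since $X$ has full row rank, $f(w_t)\to0$. The adversary can therefore wait until the loss is as small as it wishes.

**Running a mode.** Given a mode, fix $\kappa$ with $\kappa D\ge I$. The adversary reports $(n\kappa D-(n-1)I)\Delta_t$, which is conforming. Write $z_t=Xw_t$ and

$$
\varepsilon_t=\frac{\eta\kappa}m\sum_j\frac1{1+e^{z_{t,j}}}.
$$

Let $\tilde\pi_t$ be the probability vector proportional to the terms of this sum. Then $\varepsilon_t\le\eta\kappa f(w_t)$ and $\|\Delta_t\|=O(f(w_t))$. Once the loss is small, nothing is clipped, $\varepsilon_t\le1$, and

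$$
w_{t+1}=w_t+\varepsilon_tDX^\top\tilde\pi_t,\qquad z_{t+1}=z_t+\varepsilon_t\Sigma\tilde\pi_t,\qquad\Sigma=XDX^\top\succ0.\tag{10}
$$

The function $\psi(z)=\log(1+e^{-z})$ satisfies $\psi''\le|\psi'|$, so $|\psi'|$ varies by at most a factor $e$ on a unit interval. Taylor's theorem gives

$$
f(w_{t+1})-f(w_t)\le-\frac{\varepsilon_t^2}{\eta\kappa}\big(\tilde\pi_t^\top\Sigma\tilde\pi_t-O(\varepsilon_t)\big),
$$

which is negative once the loss is small. The adversary waits until these statements hold for all the modes that it will use. They then remain true, because the loss keeps decreasing.

A *run of length $T$* uses one mode until the sum of its $\varepsilon_t$ first reaches $T$. A run is finite. Otherwise $w_t$ would converge, and $\varepsilon_t$ would have a positive limit. During a run the model moves by $O(T+1)$.

For a nonempty set $J$, define the *spread* and the *slack* of a margin vector $z$ by

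$$
\operatorname{spr}_J=\max_Jz-\min_Jz,\qquad\operatorname{sl}_J=\min\Big\{\min_Jz,\ \ \min_{[m]\setminus J}z-\min_Jz\Big\}.
$$

A minimum over the empty set is $+\infty$.

**Lemma 4.** *For each mode with velocity $u$, there are a constant $B_0$ and functions $S(\delta)$ and $T_0(\delta,B)$, defined for $\delta,B>0$, with the following property. Suppose that a run of length $T\ge T_0(\delta,B)$ starts with $\operatorname{spr}_{J'}\le B$ and has $\operatorname{sl}_{J'}\ge S(\delta)$ throughout. Then it ends with $\operatorname{spr}_J\le B_0$, and its displacement is within $\delta T$ of $Tu$.*

**Proof.** We follow the sample weights, as in the dual view of Ji and Telgarsky (2021). Let $\pi_t$ be the probability vector that is proportional to $e^{-z_{t,j}}$ on $J'$ and is zero elsewhere. Slack at least $S$ gives $\tilde\pi_t=\pi_t+O(e^{-S})$ and $\varepsilon_t=O(e^{-S})$. Put

$$
V(z)=\log\sum_{j\in J'}e^{-z_j}+\langle p,z\rangle,\qquad\Gamma(z)=\max_Jz-\min_{J'}z,\qquad p_*=\min_Jp.
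$$

Then

$$
0\le p_*\Gamma\le V\le\Gamma+\log m.\tag{11}
$$

We have $\nabla V(z_t)=p-\pi_t$ and $\nabla^2V\preceq I$. The definition of a mode gives

$$
\langle p-\pi_t,\Sigma p\rangle=1-\langle\pi_t,Xu\rangle\le0.
$$

Hence (10) yields

$$
V(z_{t+1})-V(z_t)\le-\varepsilon_t\big(\lambda_{\min}(\Sigma)\|\pi_t-p\|^2-O(e^{-S})\big).\tag{12}
$$

Initially $V\le B+\log m$. Summing (12) gives

$$
\sum_t\varepsilon_t\|\pi_t-p\|^2=O(B+1+Te^{-S}).
$$

By (10) and the Cauchy–Schwarz inequality, for $T\ge1$ the displacement differs from $Tu$ by $O(\sqrt{T(B+1)}+Te^{-S/2})$. This is at most $\delta T$ if $S$ is large in terms of $\delta$, and $T$ is large in terms of $\delta$ and $B$.

For the spread, let $V_1=\log m+\log(2/p_*)$. If $V(z_t)>V_1$, then $\Gamma>\log(2/p_*)$ by (11). The sample $j\in J$ of largest margin then has $\pi_{t,j}\le e^{-\Gamma}<p_*/2$, so $\|\pi_t-p\|\ge p_*/2$.

For large $S$, (12) now shows that $V$ drops by $\Omega(\varepsilon_t)$ whenever it exceeds $V_1$, and that it never rises by more than 1 in a round. After length $O(B+1)$ we therefore have $V\le V_1+1$ for the rest of the run. By (11), we may take $B_0=(V_1+1)/p_*$. ∎

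**Lemma 5.** *If $u\in\operatorname{conv}E_K$ and $(Xu)_j\ge2$ for all $j\notin K$, then $u/\|u\|$ is attainable, using finitely many modes and with decreasing loss.*

**Proof.** Let $\delta_0=1/(4\|X\|)$. A displacement error of $\delta_0T$ changes each margin by at most $T/4$.

*Isolating $K$.* Fix a chain of sets from $[m]$ down to $K$ that removes one sample at a time, together with the modes of Lemma 2 for this chain. We claim that each set $J$ in the chain has a constant $B_J$ with the following property: for every $S'$, the adversary can reach from $w_0$ a state with $\operatorname{spr}_J\le B_J$ and $\operatorname{sl}_J\ge S'$.

For $J=[m]$, wait until the loss is small enough to force all margins above $\max\{S',S(\delta_0)\}$. They stay above this value, since the loss decreases. Then run the mode with $J=J'=[m]$ long enough for Lemma 4 to apply.

Suppose that the claim holds for $J'=J\cup\{j\}$, and use the mode with $(Xu)_j\ge2$ from Lemma 2. Choose $T\ge T_0(\delta_0,B_{J'})$ with $T/2-B_{J'}\ge S'$. Every margin moves by $O(T+1)$ during a run of length $T$. By the inductive hypothesis, we can start the run with $\operatorname{spr}_{J'}\le B_{J'}$ and with $\operatorname{sl}_{J'}$ so large that:

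- it stays above $S(\delta_0)$ during the run;
- at the end, $\min_Jz\ge S'$ and all margins outside $J'$ exceed $\min_Jz$ by at least $S'$.

Lemma 4 then bounds $\operatorname{spr}_J$ by a constant $B_J$ that does not depend on $S'$. It also gives

$$
z_j-\min_Jz\ge\tfrac74T-\tfrac54T-B_{J'}\ge S'.
$$

This proves the claim.

*Cycling.* We now use the standard time-sharing device of control theory. Write $u=\sum_r\lambda_ru^r$ as a finite convex combination with $\lambda_r>0$ and $u^r\in E_K$. A *cycle of length $T$* runs the corresponding modes in turn, with lengths $\lambda_rT$. Let $B$ be the maximum of $B_K$ and the constants $B_0$ of these modes.

For $\delta\le\delta_0$, choose $T_\delta\ge1$ so that each $\lambda_rT_\delta$ is at least the value $T_0(\delta,B)$ of its mode. Choose $S_\delta$ to exceed the values $S(\delta)$ of these modes by the largest possible loss of slack in one cycle, which is $O(T_\delta)$.

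Consider a cycle of length $T_\delta$ that starts with $\operatorname{spr}_K\le B$ and $\operatorname{sl}_K\ge S_\delta$. By Lemma 4, it ends with $\operatorname{spr}_K\le B$, and its displacement is within $\delta T_\delta$ of $T_\delta u$. Margins in $K$ grow by between $\frac34T_\delta$ and $\frac54T_\delta$. All other margins grow by at least $\frac74T_\delta$. The slack thus grows by at least $T_\delta/2$, and the cycle can be repeated indefinitely.

Let $\delta_l=2^{-l}\delta_0$. First isolate $K$ with slack at least $S_{\delta_0}$. At stage $l=0,1,\dots$, repeat cycles of length $T_{\delta_l}$. Move to stage $l+1$ once the slack exceeds $S_{\delta_{l+1}}$ and the total length $\Theta$ of all completed cycles exceeds $(l+1)T_{\delta_{l+1}}$.

Every stage ends, and $\Theta\to\infty$. Both the accumulated error and the movement within the current cycle are $o(\Theta)$. Hence $w_t=\Theta u+o(\Theta)$. Since $Xu\ge\mathbf 1$, the loss tends to zero. ∎

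### B.3 Approximating the Target

Choose $\lfloor m/k\rfloor$ disjoint groups of $k$ samples such that every column of $Y$ takes both signs on every group. This is possible because a random choice fails with probability at most $2dm(1-1/\alpha)^k<1$. The groups do not depend on $Z$. With probability $1-o(1)$, (2) and Lemma 2 hold, and Lemma 3 holds for every group.

Let $w_{adv}\in\mathcal W$. By (2) and averaging, some group $K$ has $\|X_Kw_{adv}\|^2=O(dk/m)$. Put $\gamma=3\sqrt d/R$, and define $y\in\mathbb R^m$ by

$$
y_j=\gamma-(Xw_{adv})_j\ \ (j\in K),\qquad y_j=2\gamma\ \ (j\notin K).
$$

By (2), there is a vector $v$, supported on the columns of $Z$, with $Xv=y$ and

$$
\|v\|\le\frac{2\|y\|}{\sqrt d}=O\left(\sqrt{\frac km}+\frac{k^{13}\sqrt m}d\right)=o(1).
$$

The implied constants here depend only on $\alpha$.

Let $u=(w_{adv}+v)/\gamma$. Then $X_Ku=\mathbf 1$, all other margins of $u$ are at least 2, and $\|u\|_1\le2\sqrt d/\gamma<R$. By Lemmas 3 and 5, $u/\|u\|$ is attainable with finitely many modes and decreasing loss. Its distance from $w_{adv}$ is at most $2\|v\|$. Finally, the adversary's updates are $O(f(w_t))$, so they tend to zero. ∎

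## Appendix C: Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** The upper bound is Theorem 1, so it remains to prove the lower bound.

*A necessary condition.* Let $u$ be attainable, and let $J$ be the set of samples on which its margin is smallest. We claim that

$$
X_{ji}>0\ \text{ for all }j\in J\quad\Longrightarrow\quad u_i\ge0.\tag{13}
$$

Indeed, all margins of $w_t$ tend to infinity, and $z_{t,j'}-z_{t,j}\to\infty$ for $j\in J$ and $j'\notin J$. The weight $(1+e^{z_{t,j'}})^{-1}$ of a sample outside $J$ is therefore negligible compared with the weight of each sample in $J$. So $\Delta_{t,i}>0$ for all large $t$. Since the adversary conforms, $w_{t,i}$ is eventually increasing. As $\|w_t\|\to\infty$, we get $u_i\ge0$.

*The target.* Split $Z$ into blocks $Z_1$ and $Z_2$, each with at least $d/5$ columns, and let $d_1$ be the number of columns of $Z_1$. Let $k_0=\lfloor\frac14\log_2m\rfloor$.

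For a fixed nonempty $J$ with $|J|\le2k_0$, a column of $Z_1$ is positive on $J$ with probability at least $m^{-1/2}$. By Chernoff's bound, at least $d_1/(2\sqrt m)$ columns are positive on $J$, except with probability $e^{-d_1/(8\sqrt m)}$. There are at most $m^{2k_0}$ such sets. So with probability $1-o(1)$ this count holds for all of them, (2) holds, and $\sigma_{\min}(Z_2)\ge\sqrt d/3$.

Let $w^1$ have entries $-d_1^{-1/2}$ on the columns of $Z_1$ and zero elsewhere. There is a vector $w^2$ of norm $O(1)$, supported on the columns of $Z_2$, such that $w^1+w^2$ has margin $0$ on the first $k_0$ samples and margin $\sqrt{d/m}$ on all others.

Let $w_{adv}\in\mathcal W$ be the normalization of $w^1+w^2$. Its entries on $Z_1$ are $-\Theta(d^{-1/2})$. Its nonzero margins have a common value $\gamma=\Theta(\sqrt{d/m})$.

*The distance.* Let $u$ be attainable, with $J$ as above. If $|J|\le2k_0$, then by (13) $u$ is nonnegative on at least $d_1/(2\sqrt m)$ coordinates of $Z_1$. Hence $\|u-w_{adv}\|=\Omega(m^{-1/4})$, which is more than we need.

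Suppose that $|J|>2k_0$. If the minimum margin of $u$ is at least $\gamma/2$, then the margins of $u$ and $w_{adv}$ differ by at least $\gamma/2$ on the first $k_0$ samples. Otherwise they differ by at least $\gamma/2$ on every sample of $J$ beyond the first $k_0$, and there are more than $k_0$ of these. In both cases,

$$
\|u-w_{adv}\|\ge\frac{\gamma\sqrt{k_0}}{2\|X\|}=\Omega\left(\sqrt{\frac{\log m}m}\right).
$$

This completes the proof. ∎

**Proof of Proposition 3.** Let $Z$ have $d'$ columns, which are almost surely nonzero. The hyperplanes orthogonal to them cut $\mathbb R^m$ into at most $(ed'/m)^m$ open cells. So the $Z$-part of every vector $DX^\top p$ lies in one of at most $(ed'/m)^m$ closed orthants.

Let $\sigma$ be uniform on $\{\pm1\}^{d'}$ and put $v=(0,\sigma/\sqrt{d'})$. By Hoeffding's inequality, $\sigma$ differs from the sign vector of each of these orthants in at least $d'/4$ places, except with probability

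$$
(ed'/m)^me^{-d'/8}<1/2.
$$

In that case $v$ has distance at least $1/2$ from every $DX^\top p$.

The projection of $v$ onto the row space of $X$ has expected squared norm at most $m/d'$. For large $C$, its norm is therefore at most $1/8$ with probability at least $1/2$. Choose $\sigma$ with both properties. Subtracting the projection and normalizing moves $v$ by at most $1/4$. The result is a unit vector in $\ker X$, which belongs to $\mathcal W$. ∎
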